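# SKM: The Regret–Communication Trade-off in High-Dimensional Multi-Agent Bandits with a Norm Objective

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $M$ agents play the same $K$-armed bandit for $T$ rounds. Rewards lie in $\mathbb R^d$, and the best arm is the one whose mean has the largest Euclidean norm. The means are bounded, and the covariances are unknown but dominated by a known matrix $\Sigma$. The agents share randomness and may write $B$ bits in expectation on a common board, with arbitrary interaction. We give a formula for the minimax regret in terms of $M,K,T,B$ and the spectrum of $\Sigma$. It applies when $T$ exceeds an explicit threshold and $B\ge C_0K\log^2T$. It is exact up to universal constants if $B\ge M\log K$, and up to a factor $O((\log K)^{1/4})$ otherwise. In the first case, with $\Sigma=I_d$, the regret per agent has order

$$\sqrt{K\sqrt d\,T/S},\qquad S=\min\Big\{M,\ \sqrt{M(K+B/d)}\Big\}.$$

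Thus, when agents far outnumber arms, a linear speed-up requires order $d$ bits per agent, although each arm is judged by a single number.

**Keywords:** Multi-Arm Bandit Problem, Multi-Agent Learning, High Dimension, Communication Complexity, Minimax Regret

## 1. Introduction

Sensors that search for the strongest source face a bandit problem in which each observation is a long vector and the best arm has the mean of largest norm. Hua [1] proposed to solve such problems with many agents that migrate towards the best arm, expecting cooperation to relieve the difficulty of high dimension. The agents of [1] put all their reward vectors into common buffers. This leaves a basic question open: how much does cooperation help when only $B$ bits can be exchanged?

We answer this question for the Euclidean norm, with bounded means, covariances at most $\Sigma$, shared randomness, a long enough known horizon, and an expected budget $B\ge C_0K\log^2T$. The contributions are as follows.

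1. **A strategy.** Sketch–Knockout–Migration (SKM) gives every agent regret $O(\sqrt{\alpha T})$, where $\alpha$ is the explicit quantity in (1). The bound has no logarithmic factor and needs only second moments.
2. **A lower bound.** No strategy does better in the worst case, even if the agents choose arms privately and speak any number of times. This holds up to a constant if $B\ge M\log K$, and up to $O((\log K)^{1/4})$ otherwise.
3. **A threshold at $M=K$.** For $\Sigma=I_d$ and $B\ge M\log K$, up to $K$ agents obtain a linear speed-up. For $M>K$ the speed-up is only $\sqrt{MK}$ until the budget exceeds order $Kd$.

## 2. Related works

Apart from [1], the norm objective was studied for two-dimensional Gaussian rewards by Müller and Rojas [2], without communication constraints. We use no result from these papers. To our knowledge, no regret–communication trade-off was known for this objective.

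For scalar rewards, little communication suffices to nearly match a central controller [3–5]. Linear bandits with a bit budget are treated in [6]. Limits on the number of communication rounds can reduce the speed-up [7, 8]. We place no limit on rounds, and the loss comes from the dimension.

The closest results concern testing whether one Gaussian mean is zero. Centralized rates are given in [9, 10], and communication constraints are studied in [11–13]. Szabó, Vuursteen and van Zanten [12] found the optimal rate for identity covariance, fixed sample sizes and one message per machine. For $\Sigma=I_d$ and $K\le M\le B$, our $\alpha/T$ has the order of their squared public-coin detection radius for $M/K$ machines with $T$ samples and $B/M$ bits each.

That result does not give either regret bound. Bandit agents can move samples and bits between arms, adaptively and unobserved. They must also compare norms that are both large, and they pay for every pull. In addition, we treat every spectrum.

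Several ingredients are borrowed. The product structure of blackboard protocols and the division of information among independent subproblems are standard [14, 15]. Hadar, Liu, Polyanskiy and Shayevitz [16] bounded what two interacting parties can learn about a correlation. Lemma 4 serves a similar purpose for many parties, through a transport argument. The strategy uses random sketches [11, 17], tournaments with geometric budgets [18, 19], and horizon-dependent confidence widths [20].

## 3. Problem formulation

Logarithms are natural and $|\cdot|$ is the Euclidean norm. The letters $c,C,C_0,C_1$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

**Assumption 1.** *There are $K\ge2$ arms, $M\ge1$ agents and $T$ rounds. In each round, every agent pulls an arm and receives an independent draw from its distribution on $\mathbb R^d$. Arm $a$ has mean $\mu_a$ with $|\mu_a|\le\rho$ and covariance at most $\Sigma$ in the positive semidefinite order. The distributions are otherwise arbitrary and unknown. After rotation and scaling,*

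$$\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad 1=\lambda_1\ge\dots\ge\lambda_d\ge0,\qquad \rho\ge1 .$$

*The agents know $K,M,T,B,\Sigma,\rho$. We write $F=(\sum_i\lambda_i^2)^{1/2}$.*

**Assumption 2.** *Between rounds, the agents write bits on a public board. The board and a shared random seed determine who writes next and when the next round starts. An agent's bits and pulls may depend on the board, the seed, its private coins and its own past rewards. It sees neither the pulls nor the rewards of others. On every instance, the expected total number of bits is at most $B$.*

**Assumption 3.** *$T\ge KF+\rho^2(K+M)\log^2K$ and $B\ge C_0K\log^2T$, with $C_0$ sufficiently large.*

**Definition 1.** *The gap of arm $a$ is $\Delta(a)=\max_{a'}|\mu_{a'}|-|\mu_a|$. An agent's regret is the expected sum of the gaps of its pulls. The minimax regret $R^*$ is the infimum over strategies of the supremum over instances of the regret averaged over agents.*

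**Definition 2.** *Let $\sigma_h=\sum_{i\le h}\lambda_i$ and $\tau_h=(\sum_{i>h}\lambda_i^2)^{1/2}$. Put*

$$m=\frac{\min(M,B)}K,\qquad \beta=\frac BK,\qquad \varphi(\beta)=\min_{0\le h\le d}\Big(\frac{\sigma_h}{\sqrt\beta}+\tau_h\Big),\qquad \alpha=\frac Fm+\frac{\varphi(\beta)}{\sqrt m}. \tag{1}$$

Here $m$ counts useful agents per arm and $\beta$ counts bits per arm. Note that $\varphi\le F$ and that $\sqrt\beta\,\varphi(\beta)$ is nondecreasing. The latter function is a version of the $\ell_1$–$\ell_2$ interpolation functional [21].

Unlike [1], we do not require positive rewards. Also, the pseudocode of [1] charges the distance between mean vectors rather than the difference of their norms. Our lower bound applies to both losses, and our upper bound only to Definition 1.

## 4. Methodology

### 4.1. Reward approximation

#### 4.1.1. Overview

A team of agents estimates the norm of one arm. It shares random projections of the first $h$ coordinates. Each member summarizes the other coordinates by one number.

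#### 4.1.2. Basis

Let $[x]_w$ be $x$ rounded at random to an adjacent multiple of $w$, so that its mean is $x$. The rounding variance is at most $w^2/4$, and all roundings use independent coins. An integer $z$ is written with a prefix code of length $O(\log(2+|z|))$ [22].

**Lemma 1.** *Let $r\ge0$ and $\zeta,v>0$.*

*(i) If $\mathbb E(U-r^2)^2\lesssim\zeta(\zeta+r^2)$, then $\mathbb E(\sqrt{U_+}-r)^2\lesssim\zeta$.*

*(ii) If $\mathbb E|Z-z|^2\le v$ for a fixed vector $z$, then $\mathbb E(v+|Z|^2)^{-1}\le4/(v+|z|^2)$.*

*Proof.* For (i), bound $(\sqrt{U_+}-r)^2$ by $|U-r^2|$ if $r^2\le\zeta$, and by $(U-r^2)^2/r^2$ otherwise. For (ii), use $(v+|z|^2)/(v+|Z|^2)\le2+2|Z-z|^2/v$. □

**Lemma 2.** *Suppose that agent $j\le k$ holds vectors $y_j,y_j'$, all i.i.d. with mean $\nu$ and a covariance of Frobenius norm at most a known $f>0$. Let $r=|\nu|$. With $O(k-1+\log(2+r^2/f))$ expected bits, the agents can publish $U$ such that*

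$$\mathbb E(U-r^2)^2\lesssim f(f+r^2)/k .$$

*Proof.* Put $s^2=f(f+r^2)$. The product $u_j=\langle y_j,y_j'\rangle$ has mean $r^2$ and variance at most $2fr^2+f^2$. Agent 1 writes $u=[u_1]_f$, which has variance at most $2s^2$. With $w^2=f(f+|u|)$, every other agent writes $[u_j-u]_w$. Let $U$ be the average of the $k$ decoded values of the $u_j$.

The rounding errors are centered and uncorrelated with each other and with the data. Since $\mathbb Ew^2\lesssim s^2$, the variance bound follows.

Agent 1 uses $O(\log(2+r^2/f))$ expected bits by Jensen's inequality. For the others, Chebyshev's inequality gives

$$\mathbb E\frac{s^2}{w^2}\le2+\frac{f+r^2}{f}\,\mathbb P\Big(|u-r^2|>\frac{f+r^2}2\Big)\le10 .$$

By Cauchy–Schwarz, $\mathbb E(|u_j-u|/w)\lesssim1$. Each of them therefore uses $O(1)$ expected bits. □

#### 4.1.3. Main part

Fix integers $b\ge1$ and $0\le h\le d$. For real $k>0$, put

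$$A(k)=\frac{F+\sigma_h/\sqrt b}{k}+\frac{\tau_h}{\sqrt k}.$$

Then $A(xk)\le A(k)/\sqrt x$ for $x\ge1$, and $A(xk)\le A(k)/x$ for $x\le1$.

**Theorem 1.** *Under Assumption 1, for integers $k,n\ge1$, there is a board protocol $\mathrm{Est}(k,n)$ in which $k$ agents pull arm $a$ $5n$ times each and publish $\hat r$ with*

$$\mathbb E(\hat r-|\mu_a|)^2\lesssim A(k)/n .$$

*It uses shared randomness and $O((k-1)b+\log(2+\rho^2nk))$ expected bits.*

*Proof.* Each agent forms five independent vectors, each equal to $n^{-1/2}$ times a sum of $n$ rewards. They have mean $\sqrt n\mu_a$ and covariance at most $\Sigma$. It suffices to estimate the norm of this mean with mean squared error $O(A(k))$. For $k=1$, use Lemma 2 with $f=F$ and then Lemma 1(i).

For $k\ge2$, we estimate separately the norms of the first $h$ coordinates and of the rest, omitting an empty block. We output the Euclidean norm of the pair of estimates. Its squared error is at most the sum of the two squared errors.

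For the second block, use Lemma 2 with $f=\tau_h+F/\sqrt k$. Lemma 1(i) gives mean squared error $O(f/\sqrt k)=O(A(k))$, and the bit count is as claimed because $F\ge1$.

Now restrict all vectors to the first block. Let $r$ be the norm of their mean, $\sigma=\sigma_h$ and $f=(\sum_{i\le h}\lambda_i^2)^{1/2}$. Then $1\le f\le\min(F,\sigma)$. The three stages below use disjoint vectors and independent randomness.

*Stage 1: large norms.* Compute $U$ by Lemma 2. If $U>\sigma$, output $\sqrt U$ and stop. On this event $(\sqrt U-r)^2\le(U-r^2)^2/(\sigma+r^2)$, so it contributes $O(f/k)$ to the error.

*Stage 2: a rough scale.* Let $G$ be a shared $3\times h$ standard Gaussian matrix. Each agent writes the coordinates of $Gy_j$, rounded with step $\sqrt\sigma$. Let $Z$ be the average of these messages, $v=\sigma/k$ and $\Xi=v+|Z|^2$. Then

$$\mathbb E\,\Xi\lesssim v+r^2,\qquad \mathbb E\,\Xi^{-1}\le32/(v+r^2). \tag{2}$$

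The first bound is immediate. For the second, let $\bar y$ be the average of the $y_j$. Apply Lemma 1(ii) to the rounding. Next, $\mathbb E(1/\chi_3^2)=1$ gives $\mathbb E_G(v+|G\bar y|^2)^{-1}\le2/(v+|\bar y|^2)$. Finally apply Lemma 1(ii) to $\bar y$.

*Stage 3: a sketch.* Put $q=\lceil\sigma/\Xi\rceil\in[1,k]$, and form $\lfloor k/q\rfloor$ groups of $q$ agents. Each group has its own shared standard Gaussian vectors $G_1,\dots,G_b$. Its members write $[\langle G_l,y_j\rangle]_{\sqrt\sigma}$ and $[\langle G_l,y_j'\rangle]_{\sqrt\sigma}$. Let $Z_l,Z_l'$ be the group averages of these messages, and let $W$ be the average of $Z_lZ_l'$ over all $l$ and all groups. Output $\min(\sqrt{W_+},2\sqrt\sigma)$.

Condition on a group's data, with averages $\bar y,\bar y'$. Its $b$ products are then independent, with mean $\langle\bar y,\bar y'\rangle$ and second moment at most $3(|\bar y|^2+\sigma/q)(|\bar y'|^2+\sigma/q)$. Hence

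$$\mathbb E[(W-r^2)^2\mid q]\le\frac{2q}k\Big(\frac{2fr^2}q+\frac{f^2}{q^2}+\frac{3(r^2+2\sigma/q)^2}b\Big)\lesssim\frac1k\Big(fr^2+\frac{f^2+\sigma^2/b}q+\frac{qr^4}b\Big).$$

By (2), $\mathbb Eq^{-1}\lesssim1/k+r^2/\sigma$ and $r^2\mathbb Eq\lesssim r^2+\sigma$.

If $r^2\le4\sigma$, it follows that $\mathbb E(W-r^2)^2\lesssim\zeta(\zeta+r^2)$ with $\zeta=(f+\sigma/\sqrt b)/k\le A(k)$. Lemma 1(i) applies, and clipping at $2\sqrt\sigma$ can only reduce the error.

If $r^2>4\sigma$, Stages 2 and 3 are reached with probability $O(f/(kr^2))$, by Chebyshev's inequality. The squared error is then at most $r^2$, so this event contributes $O(f/k)$.

When reached, these two stages cost $O(kb\log(2+r^2/\sigma))$ expected bits. In both cases their overall expected cost is therefore $O(kb)=O((k-1)b)$. □

### 4.2. Agent strategy

#### 4.2.1. Overview

Choosing the largest of $K$ noisy estimates loses a factor that grows with $K$. A knockout avoids this loss, because agents freed from defeated arms can join the teams of the survivors.

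#### 4.2.2. Main part

Let $J=2^L$ be the least power of two with $J\ge K$. For real $\kappa,n>0$, the procedure $\mathrm{Knockout}(\kappa,n)$ places arms $x_1,\dots,x_J$, with repetitions allowed, at the leaves of a complete binary tree.

At level $i=0,\dots,L-1$, disjoint teams evaluate the $J2^{-i}$ contestants in parallel by

$$\mathrm{Est}\big(\lceil\kappa2^{i/2}\rceil,\lceil n2^{-i/8}\rceil\big).$$

In each pair, the arm with the larger estimate advances. Teams are assigned to nodes in advance, and $J\lceil\kappa\rceil$ agents suffice.

**Theorem 2.** *Under Assumption 1, let $y$ be the arm that reaches a given node, and let $s$ be any leaf below that node. Then*

$$\mathbb E\Delta(y)\le\Delta(x_s)+C\sqrt{A(\kappa)/n}.$$

*The procedure takes $O(n+L)$ rounds and $O\big(J\kappa b+J\log(2+\rho^2J\lceil\kappa\rceil\lceil n\rceil)\big)$ expected bits.*

*Proof.* The winner's gap exceeds that of either contestant by at most the sum of the two absolute estimation errors. By Theorem 1, an error at level $i$ has conditional mean square $O(2^{-i/8}A(\kappa)/n)$. Sum along the path from $s$ to the node. The bounds on rounds and bits are geometric sums, using $\lceil x\rceil-1\le x$. □

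### 4.3. Algorithm

#### 4.3.1. Overview

SKM keeps $J$ slots. Each slot has a home arm, and every arm is the home arm of some slot. Knockouts elect a leader, and a slot migrates to the leader once its home arm looks clearly worse. Early phases use small teams, which keeps the total communication small.

#### 4.3.2. Main part

Let $\eta\in(0,1)$ be a small universal constant, fixed in Lemma 3.

- If $\eta\min(M,B)\ge J$, set $k_0=\lfloor\eta\min(M,B)/J\rfloor$, $b=\lfloor B/\min(M,B)\rfloor$ and $g=1$. Let $h$ attain the minimum in (1).
- Otherwise set $k_0=b=1$, $h=0$ and $g=\lceil J/M\rceil$.

Each agent acts as $g$ virtual agents, and one virtual round takes $g$ real rounds. There are at least $Jk_0$ virtual agents and $T'=\lfloor T/g\rfloor$ virtual rounds. In both cases

$$gA(k_0)\lesssim\alpha,\qquad Jk_0b\le\eta B+2K, \tag{3}$$

where the first implied constant depends on $\eta$. Put

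$$n_p=2^{-9p}T'/C_1,\qquad\kappa_p=2^{-p}k_0,\qquad\varepsilon=\sqrt{A(k_0)/n_0}.$$

If $n_0<L$, play arbitrarily and write nothing. Otherwise let $\bar p$ be the largest integer with $n_{\bar p}\ge L$.

**Algorithm 1 (SKM).** Start with an arbitrary leader and no migrated slots. For $p=\bar p,\bar p-1,\dots,0$:

1. Let $x_s$ be the current leader if slot $s$ has migrated, and its home arm otherwise.
2. Run $\mathrm{Knockout}(\kappa_p,n_p)$. The winner $\ell_p$ becomes the leader.
3. For each slot that has not migrated, its level-0 team applies $\mathrm{Est}(\lceil\kappa_p\rceil,\lceil n_p\rceil)$ to the home arm and then to $\ell_p$. The slot migrates permanently if the second estimate exceeds the first by more than $2^{8p}\varepsilon$.

Agents without a task pull the current leader. After phase 0, everyone pulls $\ell_0$.

All these decisions can be read from the board. Phase $p$ takes $O(n_p)$ virtual rounds, so the phases fit into the horizon when $C_1$ is large.

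## 5. Examples

### 5.1. Overview

We report no simulations. Instead we evaluate $\alpha$ for two families of spectra, assuming $B\ge M\log K$, so that $m\asymp M/K$.

### 5.2. Preparation

For $\beta\ge1$ and $h_*=\min(\lfloor\beta\rfloor,d)$,

$$\sigma_{h_*}/\sqrt\beta\le\varphi(\beta)\le\sigma_{h_*}/\sqrt\beta+\tau_{h_*}. \tag{4}$$

The left inequality holds because Cauchy–Schwarz gives $\sigma_{h_*}\le\sigma_h+\sqrt\beta\,\tau_h$ for every $h$.

### 5.3. Result

For $\Sigma=I_d$, the expression minimized in (1) is concave in $h$. Hence $\varphi(\beta)=\min(\sqrt d,d/\sqrt\beta)$, and

$$\alpha\asymp K\sqrt d/S,\qquad S=\min\big\{M,\sqrt{M(K+B/d)}\big\}. \tag{5}$$

For $\lambda_i=i^{-\gamma}$, with constants depending on $\gamma$, (4) gives

$$\alpha\asymp\frac1m\quad(\gamma>1),\qquad\alpha\asymp\frac1m+\frac{\min(\beta,d)^{1-\gamma}}{\sqrt{m\beta}}\quad(\tfrac12<\gamma<1). \tag{6}$$

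## 6. Results and discussion

### 6.1. Statement

**Theorem 3.** *Under Assumptions 1–3,*

$$c\Big(1+\frac{\min(M,B)\log K}{B}\Big)^{-1/4}\sqrt{\alpha T}\ \le\ R^*\ \le\ C\sqrt{\alpha T}.$$

*In particular, $R^*\asymp\sqrt{\alpha T}$ if $B\ge M\log K$. SKM attains the upper bound for each agent individually. The lower bound holds even if all arms are known to be Gaussian with covariance $\Sigma$.*

The proof is in the Appendix.

### 6.2. Comparison

Keep Assumptions 1–3 and let $B\ge M\log K$. For $\Sigma=I_d$, a single agent has minimax regret of order $(K\sqrt d\,T)^{1/2}$. Cooperation divides this by $\sqrt S$, so $S$ is the effective number of agents.

| Regime | Order of $S$ |
|---|---|
| $M\le K$ | $M$ |
| $M>K$ and $B\le Kd$ | $\sqrt{MK}$ |
| $M>K$ and $Kd\le B\le Md$ | $\sqrt{MB/d}$ |
| $B\ge Md$ | $M$ |

For $d=1$ we always have $S\asymp M$. In high dimension, the second row shows that extra bits bring no improvement in order until there are about $d$ of them per arm.

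For general $\Sigma$, the best order attainable with any budget is $\sqrt{FKT/M}$. It is reached exactly when $\varphi(B/K)\lesssim F\sqrt{K/M}$. For $\lambda_i=i^{-\gamma}$ with $\gamma>1$, this holds in every dimension. For $\frac12<\gamma<1$, (6) shows that it holds exactly when $\beta\gtrsim\min(m^{1/(2\gamma-1)},\,md^{2-2\gamma})$.

## 7. Conclusion

### 7.1. Main part

Under Assumptions 1–3, formula (1) describes how much many agents can gain in the norm bandit problem. Its first term is the statistical cost of comparing norms, and its second is the cost of limited communication. The formula is exact in order when $B\ge M\log K$.

### 7.2. Future work

1. A gap of at most $O((\log K)^{1/4})$ remains when $B<M\log K$. Budgets below $C_0K\log^2T$ are not characterized.
2. SKM needs $T$, $\Sigma$ and shared randomness, and it meets the budget only in expectation. We have not determined the cost of removing these restrictions.

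## Appendix

### A. Overview

Lemma 3 proves the upper bound. For the lower bound, we find an arm that receives few samples and little information when all means are zero. We then show that giving it a small random mean is unlikely to attract the agents.

We use two published inequalities. Here $W_2$ is the quadratic Wasserstein distance.

- **Talagrand [23].** For every law $\nu$ on $\mathbb R^d$ and $n>0$, $W_2(\nu,N(0,nI))^2\le2n\,\mathrm{KL}(\nu\|N(0,nI))$.
- **Gebelein [24], in its standard product form.** If $(\theta_i,Y_i)$, $i\le d$, are independent centered Gaussian pairs with squared correlations at most $\varrho$, then $\mathrm{Var}\,\mathbb E[f(Y)\mid\theta]\le\varrho\,\mathrm{Var}f(Y)$ for square-integrable $f$.

### B. Lemmas

**Lemma 3.** *Under Assumptions 1 and 3, SKM uses at most $B$ expected bits, and every agent has regret $O(\sqrt{\alpha T})$.*

*Proof.* By Assumption 3, the logarithms in Theorems 1 and 2 are $O(\log T)$. There are $O(\log T)$ phases and $\sum_p\kappa_p\le2k_0$. So the expected cost is at most $C(Jk_0b+K\log^2T)$, with $C$ independent of $\eta$. By (3), this is at most $B$ when $\eta$ is small and $C_0$ is large.

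*The leader.* We have $\sqrt{A(\kappa_p)/n_p}\le2^{5p}\varepsilon$. Fix a slot $s^*$ whose home arm is optimal. Condition on the history up to the end of the knockout in phase $p$. By Chebyshev's inequality, $s^*$ migrates in that phase with probability $O(2^{10p}/2^{16p})=O(2^{-6p})$.

Let $E_p$ be the event that $s^*$ has migrated by the end of phase $p$, so that $\mathbb P(E_p)\lesssim2^{-6p}$. Put $u_p=\mathbb E[\Delta(\ell_p)1_{E_p}]$, with $E_{\bar p+1}=\emptyset$ and $u_{\bar p+1}=0$. The slot enters phase $p$ with $\ell_{p+1}$ on $E_{p+1}$, and with an optimal arm otherwise. Theorem 2, applied conditionally to this slot, gives

$$\mathbb E\Delta(\ell_p)\le u_{p+1}+C2^{5p}\varepsilon,\qquad u_p\le u_{p+1}+C2^{5p}\varepsilon\big(\mathbb P(E_{p+1})+2^{-6p}\big).$$

The increments of $u_p$ are $O(2^{-p}\varepsilon)$. Thus $u_p\lesssim\varepsilon$ and $\mathbb E\Delta(\ell_p)\lesssim2^{5p}\varepsilon$.

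*The other pulls.* Let $p<\bar p$. A slot enters phase $p$ either with $\ell_{p+1}$ or with a home arm that survived step 3 of phase $p+1$. In the second case, its gap is at most $\Delta(\ell_{p+1})+2^{8(p+1)}\varepsilon$ plus two absolute estimation errors. Hence $\mathbb E\Delta(x_s)\lesssim2^{8p}\varepsilon$ for every $s$. By Theorem 2, the same bound holds at every node of the tree.

In each round of phase $p$, an agent pulls $\ell_{p+1}$, $\ell_p$, or the arm at a node fixed in advance. So its expected gap is $O(2^{8p}\varepsilon)$. Phase $\bar p$ lasts $O(L)$ virtual rounds. Each virtual agent therefore has regret of order at most

$$\rho L+\sum_{p\ge0}n_p2^{8p}\varepsilon+T'\varepsilon\ \lesssim\ \rho L+\sqrt{A(k_0)T'}.$$

The last bound also holds if $n_0<L$.

By (3), a real agent has regret $O(g\rho L+\sqrt{\alpha T})$. Finally, $g\lesssim1+K/M$ and $\alpha\ge K/M$, so Assumption 3 gives $g\rho L\lesssim\sqrt{\alpha T}$. □

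For the lower bound, let $D=\mathrm{diag}(\delta_1,\dots,\delta_d)$ with $0\le\delta_i\le\delta$, and let $\theta\sim N(0,D)$. Define

$$\Lambda(x,n)=\mathbb E_\theta\,e^{\langle\theta,x\rangle-n|\theta|^2/2}=\prod_i(1+n\delta_i)^{-1/2}\exp\frac{\delta_ix_i^2}{2(1+n\delta_i)}.$$

**Lemma 4.** *Let $S_1,\dots,S_M$ be independent square-integrable vectors with means $z_j$. Let $n_j\ge0$, with $S_j=0$ when $n_j=0$. Put $n=\sum_jn_j$ and $z=\sum_jz_j$. Let $w_j$ be the $W_2$ distance from the law of $S_j$ to $N(0,n_jI+n_j^2D)$. Then*

$$-\log\mathbb E\Lambda\Big(\sum_jS_j,n\Big)\le-\sum_j\mathbb E\log\Lambda(S_j,n_j)-\frac12\sum_{j\ne k}z_j^\top Dz_k+\delta^2n\Big(|z|^2+\sum_jw_j^2\Big).$$

*Proof.* We build a dependent version of the $S_j$. Draw $\theta$ and set $Y_j=n_j\theta+\sqrt{n_j}G_j$, with independent standard Gaussian vectors $G_j$. Using independent extra randomness for each $j$, generate $S_j'$ from $Y_j$ by an optimal coupling with the law of $S_j$. Put $V_j=S_j'-Y_j$ and $V=\sum_jV_j$. Then $\mathbb EV_j=z_j$ and $\mathbb E|V_j|^2=w_j^2$.

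Relative to the product of their marginal laws, the pairs $(Y_j,S_j')$ have joint density $\Lambda(\sum_jY_j,n)/\prod_j\Lambda(Y_j,n_j)$. A change of measure and Jensen's inequality give

$$\log\mathbb E\Lambda\Big(\sum_jS_j,n\Big)\ge\mathbb E\Big[\log\Lambda\Big(\sum_jS_j',n\Big)-\log\Lambda\Big(\sum_jY_j,n\Big)+\sum_j\log\Lambda(Y_j,n_j)\Big]. \tag{7}$$

The function $\log\Lambda(\cdot,n)$ is quadratic, and its gradient at $\sum_jY_j$ is $\mathbb E[\theta\mid Y_1,\dots,Y_M]$. Also, $V$ is independent of $\theta$ given the $Y_j$. Writing coordinates as superscripts, the first two terms on the right of (7) therefore have expectation

$$\mathbb E\langle\theta,V\rangle+\sum_i\frac{\delta_i\,\mathbb E(V^i)^2}{2(1+n\delta_i)}.$$

In the same way,

$$\mathbb E\log\Lambda(Y_j,n_j)=\mathbb E\log\Lambda(S_j,n_j)-\mathbb E\langle\theta,V_j\rangle-\sum_i\frac{\delta_i\,\mathbb E(V_j^i)^2}{2(1+n_j\delta_i)}.$$

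The terms containing $\theta$ cancel. With $v_i=\sum_j\mathbb E(V_j^i)^2$, the right side of (7) is at least

$$\sum_j\mathbb E\log\Lambda(S_j,n_j)+\frac12\sum_i\delta_i\Big[\frac{\mathbb E(V^i)^2}{1+n\delta_i}-v_i\Big]. \tag{8}$$

The $V_j$ are independent given $\theta$. The coordinates of $\theta$ and $Y_j$ have squared correlations at most $n\delta/(1+n\delta)$. Gebelein's inequality, applied to $\mathbb E[V_j^i\mid Y_j]$, gives $\mathbb E\,\mathrm{Var}(V_j^i\mid\theta)\ge\mathrm{Var}(V_j^i)/(1+n\delta)$. Put $e_i=\sum_{j\ne k}z_j^iz_k^i$. Then

$$\mathbb E(V^i)^2\ge(z^i)^2+\sum_j\frac{\mathrm{Var}\,V_j^i}{1+n\delta}\ge e_i+\frac{v_i}{1+n\delta}.$$

Since $e_i\le(z^i)^2$, the bracket in (8) is at least $e_i-n\delta(z^i)^2-2n\delta v_i$. Sum over $i$ and use $\sum_iv_i=\sum_jw_j^2$. □

**The hard instances.** Fix a strategy. Give agent $j$ a column $X_{j,a}$ of $2T$ independent vectors for each arm $a$. Its successive rewards from that arm are $\Sigma^{1/2}$ times the successive entries. Under the law $Q$, all entries are $N(0,I)$.

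Add one last message. Fresh shared randomness selects an agent and a round uniformly. After round $T$, that agent writes the arm $\hat a$ it pulled in that round. Let $\Pi$ consist of the final board and the shared seed.

Execute the strategy lazily: whenever an agent must write a bit, run it up to the current round. This does not change $\Pi$. Let $N_a$ be the total number of entries of arm $a$ read in this execution. The expected number of agents who write is at most $\min(M,B+1)\le2mK$. Hence $\sum_a\mathbb E_QN_a\le2mKT$.

Put $I_a=\sum_jI_Q(X_{j,a};\Pi)$. The columns are independent of each other and of the seed. Given the seed, the possible final boards form a prefix code. Since $B\ge K$,

$$\sum_aI_a\le(B+\lceil\log_2K\rceil)\log2\le2B .$$

Choose $a$ to minimize $Q(\hat a=a)+\mathbb E_QN_a/(16mKT)+I_a/(16B)$. The minimum is at most $5/(4K)$, so

$$Q(\hat a=a)\le\tfrac58,\qquad\mathbb E_QN_a\le20mT,\qquad I_a\le20\beta. \tag{9}$$

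Fix this arm. Under $Q_\theta$, its entries are $N(\theta,I)$ and all other inputs are unchanged. Let $P$ be the mixture of $Q_\theta$ over $\theta\sim N(0,D)$. These laws are all equivalent to $Q$, so the board is almost surely finite under each. Put $N_*=800mT$ and $\xi=\sum_i\lambda_i\delta_i$.

**Lemma 5.** *If $0<\xi\le0.1$ and $P(\hat a=a)\le0.7$, then the average regret is at least $cT\sqrt\xi$ on some instance satisfying Assumption 1.*

*Proof.* Under $Q_\theta$, the average regret is $T|\mu_a|Q_\theta(\hat a\ne a)$. Under the prior, $|\mu_a|^2=\sum_i\lambda_i\delta_iG_i^2$ with independent standard Gaussians $G_i$. This exceeds 1 with probability at most $0.1$.

We have $\mathbb P(|G_i|<1/20)\le0.04$. By Markov's inequality, such coordinates carry more than half of the total weight $\xi$ with probability at most $0.08$. Otherwise $|\mu_a|^2\ge\xi/800$. So with $P$-probability at least $0.12$, both $\hat a\ne a$ and $\xi/800\le|\mu_a|^2\le1$ hold. Average over $\theta$. □

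**Lemma 6.** *Let $m\ge1$ and $\beta'=\beta+m\log K$. Suppose that $\sum_i\delta_i^2\le\delta^2\beta'$ and $\chi:=\delta^2T^2m\beta'\le1$. Then $P(\hat a=a)\le0.65+C\sqrt\chi$.*

*Proof.* Expectations are under $Q$. We make the construction for each value of the seed, treat the seed as part of the board, and average over it in unconditional bounds.

*Step 1: stop the board.* The event that the board begins with a given string $\pi$ is a product of events concerning the agents' separate inputs. So these inputs remain independent given $\pi$. Let $N_j(\pi)\le T$ be the number of entries of $X_{j,a}$ read at that point. It depends only on $\pi$ and the input of agent $j$. Put

$$Z(\pi)=\sum_j\mathbb E[N_j(\pi)\mid\pi].$$

One more bit changes only the writer's term, and by at most $T$. Let $\Pi^\circ$ be the first prefix with $Z>N_*$, or the whole board if there is none. Then $Z(\Pi^\circ)\le N_*+T$ and $\mathbb EZ(\Pi^\circ)\le\mathbb EN_a$.

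The event $\mathcal E=\{Z(\Pi^\circ)>N_*\}\cup\{\hat a=a\}$ is determined by $\Pi^\circ$. By (9), $Q(\mathcal E)\le1/40+5/8=0.65$.

*Step 2: reveal rounded counts.* Round $N_j(\Pi^\circ)$ up to a number $n_j\in\{0,1,2,4,\dots\}$, and put $n=\sum_jn_j$. Then

$$n_j\le2T\le 2mT,\qquad\mathbb E[n\mid\Pi^\circ]\le2(N_*+T)\lesssim mT. \tag{10}$$

Let $\Gamma=(\Pi^\circ,n_1,\dots,n_M)$, and let $S_j$ be the sum of the first $n_j$ entries of $X_{j,a}$. Each value of $\Gamma$ is again a product event. Its $j$th factor depends on $X_{j,a}$ only through the first $n_j$ entries. Therefore the $S_j$ are independent given $\Gamma$, and

$$P(\Gamma)/Q(\Gamma)=\mathbb E\Big[\Lambda\Big(\sum_jS_j,n\Big)\,\Big|\,\Gamma\Big].$$

Apply Lemma 4 conditionally on $\Gamma$. The expectation of its left side is $\mathrm{KL}(Q_\Gamma\|P_\Gamma)$. On its right side, $z_j$ and $w_j$ are functions of $(\Pi^\circ,n_j)$.

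*Step 3: the cross terms vanish.* After stopping, read the remaining entries of each $S_j$, one agent at a time. Throughout the execution, the next column is chosen before its next entry is seen, and that entry is a fresh standard Gaussian vector. At most $2MT$ entries of arm $a$ are read. Orthogonality of martingale increments gives

$$\mathbb ES_jS_k^\top=0\quad(j\ne k),\qquad\mathbb ES_jS_j^\top=(\mathbb En_j)I .$$

By conditional independence, $\mathbb Ez_jz_k^\top=0$ for $j\ne k$. Thus the middle term in Lemma 4 has mean zero. Also $\mathbb E|z|^2=\sum_j\mathbb E|z_j|^2\le\sum_j\mathbb Ew_j^2$. Moreover,

$$-\mathbb E\log\Lambda(S_j,n_j)\le\frac12\sum_i\mathbb E\big[n_j\delta_i-\delta_i(1-2T\delta_i)(S_j^i)^2\big]\le T\delta^2\beta'\,\mathbb En_j .$$

By (10), the sum of these terms is $O(\chi)$.

*Step 4: remove the random factor $n$.* Write $\mathbb E^\circ$ for expectation given $\Pi^\circ$. Under this conditioning, the triples $(n_j,z_j,w_j)$ are independent. Hence

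$$\mathbb E^\circ[nw_j^2]\le(\mathbb E^\circ n+2T)\,\mathbb E^\circ w_j^2 .$$

Let $\tilde z_j=z_j-\mathbb E^\circ z_j$. Then $z-\tilde z_j$ is conditionally independent of $n_j$. Both $\mathbb E^\circ|z-\tilde z_j|^2$ and $\sum_j\mathbb E^\circ|\tilde z_j|^2$ are at most $\mathbb E^\circ|z|^2$. Using $|z|^2\le2|z-\tilde z_j|^2+2|\tilde z_j|^2$ in the term with $n_j$, we get

$$\mathbb E^\circ[n|z|^2]\le(2\mathbb E^\circ n+4T)\,\mathbb E^\circ|z|^2 .$$

Together with (10) and Step 3, this yields

$$\mathrm{KL}(Q_\Gamma\|P_\Gamma)\lesssim\chi+\delta^2mT\sum_j\mathbb Ew_j^2. \tag{11}$$

*Step 5: bound the transport cost.* Let $H_j$ be the KL divergence of the law of $X_{j,a}$ given $(\Pi^\circ,n_j)$ from its unconditional law. We have

$$W_2\big(N(0,n_jI),N(0,n_jI+n_j^2D)\big)^2\le n_j^3\sum_i\delta_i^2/4 .$$

The triangle inequality, Talagrand's inequality and data processing give

$$w_j^2\le4n_jH_j+2T^2\delta^2\beta'n_j. \tag{12}$$

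Let $\iota=\log[Q(\Pi^\circ\mid X_{j,a})/Q(\Pi^\circ)]$. The conditional density defining $H_j$ is at most $e^\iota/Q(n_j\mid\Pi^\circ)$. Hence

$$\mathbb E[n_jH_j]\le\mathbb E[n_j\iota]+\mathbb E\Big[n_j\log\frac1{Q(n_j\mid\Pi^\circ)}\Big].$$

The variable $\iota-1+e^{-\iota}$ is nonnegative. Its mean is at most $\mathbb E\iota\le I_Q(X_{j,a};\Pi)$, because $\mathbb Ee^{-\iota}\le1$. So the first term is at most $2T\,I_Q(X_{j,a};\Pi)+\mathbb En_j$.

For the second term, use $x\log(1/x)\le x(\log K-1)+1/K$. The possible values of $n_j$ sum to at most $4T$, and $n_j=0$ unless agent $j$ has written in $\Pi^\circ$. Consequently,

$$\mathbb E[n_jH_j]\le2T\,I_Q(X_{j,a};\Pi)+(\log K)\,\mathbb En_j+\frac{4T}K\,Q(j\text{ writes}).$$

Sum over $j$, using (9), (10) and the bound $2mK$ on the expected number of writers. The result is $O(T\beta')$. Now (12) gives $\sum_j\mathbb Ew_j^2\lesssim T\beta'+T\chi\lesssim T\beta'$.

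By (11), $\mathrm{KL}(Q_\Gamma\|P_\Gamma)\lesssim\chi$. Pinsker's inequality gives $P(\hat a=a)\le P(\mathcal E)\le0.65+C\sqrt\chi$. □

### C. Regret analysis

*Proof of Theorem 3.* The upper bound is Lemma 3. For the lower bound we use two priors, with a small universal constant $c_1\le0.1$.

*The statistical term.* Take $\delta_i=c_1\lambda_i/(FmT)$. Then $\xi=c_1F/(mT)\le c_1$, because $T\ge KF$ and $m\ge1/K$.

The law of the lazy execution is unchanged if all entries of arm $a$ are drawn from one common stack. The event $\{N_a>N_*\}\cup\{\hat a=a\}$ then depends only on the first $n=\lfloor N_*\rfloor$ entries of that stack and on inputs whose law does not involve $\theta$. By (9), its $Q$-probability is at most $0.65$. The divergence from $Q$ to $P$ on these entries is

$$\frac12\sum_i\Big(\log(1+n\delta_i)-\frac{n\delta_i}{1+n\delta_i}\Big)\le\frac{n^2}4\sum_i\delta_i^2\le(400c_1)^2 .$$

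For small $c_1$, Pinsker's inequality and Lemma 5 give

$$R^*\gtrsim\sqrt{TF/m}. \tag{13}$$

If $m<1$, then $\alpha\le2F/m$ and the proof is complete.

*The communication term.* Let $m\ge1$, $\beta'=\beta+m\log K$ and $h=\min(\lfloor\beta'\rfloor,d)$. There are numbers $s_i\in[0,1]$ with

$$\sum_is_i^2\le\beta',\qquad\sum_is_i\lambda_i\ge\tfrac13\big(\sigma_h+\sqrt{\beta'}\tau_h\big)\ge\tfrac13\sqrt{\beta'}\,\varphi(\beta').$$

Indeed, if $\sqrt{\beta'}\tau_h\le2\sigma_h$, take $s_i=1_{\{i\le h\}}$. Otherwise $h<d$ and $\sqrt{\beta'}\tau_h>2h\lambda_{h+1}\ge\beta'\lambda_{h+1}$. In that case take $s_i=1_{\{i>h\}}\sqrt{\beta'}\lambda_i/\tau_h$.

Set $\delta=c_1/(T\sqrt{m\beta'})$ and $\delta_i=\delta s_i$. Then $\chi=c_1^2$, so Lemma 6 gives $P(\hat a=a)\le0.7$ for small $c_1$. Also

$$\frac{c_1\varphi(\beta')}{3T\sqrt m}\le\xi\le\delta\sqrt{\beta'}F\le c_1 .$$

Lemma 5 now yields

$$R^*\gtrsim\sqrt{T\varphi(\beta')/\sqrt m}. \tag{14}$$

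Finally, $\varphi(\beta')\ge\sqrt{\beta/\beta'}\,\varphi(\beta)$ and $\beta'/\beta=1+\min(M,B)(\log K)/B$. Combining (13) and (14) proves the theorem. □
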